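\documentclass[11pt,a4paper]{scrartcl}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Gam}{Gamma}

\begin{document}

\title{Exact Simulation in Optimal Time of Caron--Fox Networks and of Infinitely Divisible Laws with Monotone L\'evy Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models built on completely random measures (CRMs) are usually simulated by truncation. For the rapidly varying CRM that Kilian, Guedj and Caron proposed for extremely sparse networks, the mass lost by keeping $n$ atoms decays only like $1/\log n$. We show that truncation can be avoided at optimal cost. We work with unit-cost real arithmetic, and assume that the Laplace exponent and its first two derivatives can be evaluated, and that the atoms can be listed in a size-biased order. For \emph{every} L\'evy measure, we then draw the Caron--Fox graph exactly, in expected time at most an absolute constant times one plus the expected number of edges. For every nonincreasing L\'evy density that can be evaluated, we draw the total mass exactly, in expected time bounded by an absolute constant. With the same access to the L\'evy measure, this extends to all infinitely divisible laws on the line whose L\'evy density is monotone on each half-line, and so to all self-decomposable laws. Some restriction is needed for the total mass: we exhibit a CRM whose graph can be drawn exactly but whose total mass cannot.
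\end{abstract}

\section{Introduction}
\label{sec:intro}

A completely random measure $G=\sum_iW_i\delta_{\theta_i}$ typically has infinitely many atoms, but the objects that a statistician derives from it are finite. Two of them are central to sparse network modeling. The first is the graph of \citet{Caron2017}, in which atoms $i$ and $j$ are linked with probability $1-e^{-2W_iW_j}$ and isolated atoms are dropped. The second is the total mass $\sum_iW_i$, which has to be drawn in each iteration of the standard posterior sampler for this graph. Both depend on all the atoms. The usual practice is to truncate a series representation \citep{Ferguson1972,Bondesson1982,Campbell2019,Todeschini2020,Lee2023}.

Truncation is least accurate for the sparsest networks. \citet{Kilian2025} introduced the mixed generalized gamma (mGG) CRM, whose Laplace exponent can grow like $z/\log z$ and whose graphs then have of order $N\log N$ edges on $N$ nodes. Their Proposition~3.4 states that the first $n$ size-biased atoms miss a mass of order $1/\log n$, so halving the error requires squaring $n$. They also give a Riemann-sum approximation of the total mass. Their Metropolis--Hastings step, however, calls for exact draws, since its acceptance ratio relies on the cancellation of an intractable density.

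Exact methods are known for particular families. Tilted stable laws can be drawn in uniformly bounded time \citep{Devroye2009}, and \citet{Caron2017} combine this with an urn scheme to draw generalized gamma graphs. Other methods cover Vervaat perpetuities \citep{Fill2010}, certain generalized gamma convolutions \citep{DevroyeJames2011}, and L\'evy measures with a truncated stable, gamma or similar component \citep{Chi2012,Dassios2020}. The closest general result is the Fourier method of \citet{Devroye1981,Devroye1986b}, which requires integrability and smoothness bounds on the characteristic function. It can in principle be applied to the mGG total mass with positive tilting. But its cost depends on those bounds, it excludes laws with unbounded densities, and it returns no atoms and hence no graph.

In this article we give two algorithms that are not tied to a family. Their inputs are the Laplace exponent and size-biased lists of atoms, the ingredients by which \citet{Kilian2025} measure tractability. Section~\ref{sec:model} makes this precise.
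\begin{itemize}
\item If the L\'evy density is nonincreasing and can be evaluated, the total mass can be drawn exactly in expected time bounded by an absolute constant (Theorem~\ref{thm:mass}). No moments or smoothness are assumed, and infinite variation is allowed. A monotone minorant of the L\'evy measure with enough mass near zero still gives finite expected time.
\item For every L\'evy measure, the Caron--Fox graph can be drawn exactly in expected time linear in its expected number of edges, again with an absolute constant (Theorem~\ref{thm:graph}).
\end{itemize}
Both orders of growth are optimal. To our knowledge, no exact sampler of either generality was known, whatever its running time. Table~\ref{tab:methods} gives a summary.

The first result rests on the fact that \emph{a single well-chosen jump} makes the rest of the total mass smooth at its own scale, and that such a jump appears after a bounded expected number of steps. The second uses an artificial node, deleted at the end, to supply the smoothness that an arbitrary L\'evy measure lacks. Several ingredients are borrowed. Lemma~\ref{lem:fourier} is a version of Devroye's Fourier and series methods. Splitting off a smooth component of a law goes back to \citet{Nummelin1978}; see also \citet{Bally2016}. Our bound on characteristic functions is of a kind familiar for unimodal L\'evy measures \citep{Bogdan2014}. The exploration in Section~\ref{sec:explore} is the breadth-first walk of \citet{Aldous1997}, in the form used by \citet{Limic2019}.

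Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:mass} treats the total mass and Section~\ref{sec:graphs} the graph. Section~\ref{sec:discussion} discusses limitations. All proofs are in the supplementary material.

\begin{table}[t]
\centering
\caption{Some simulation methods. Here $\overline E$ is the expected number of edges.}
\label{tab:methods}
\small
\begin{tabular}{lllll}
\toprule
Method & L\'evy measure & Output & Exact & Expected cost\\
\midrule
\citet{Devroye2009} & generalized gamma & total mass & yes & $O(1)$\\
\citet{Kilian2025} & mGG & total mass & no & $n$ summands\\
\citet{Kilian2025} & mGG & graph & no & $n$ atoms, then edges\\
Theorem~\ref{thm:mass} & nonincreasing density & total mass & yes & $O(1)$\\
Theorem~\ref{thm:graph} & arbitrary & graph & yes & $O(1+\overline E)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.} The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which do not depend on the L\'evy measure. $\Gam(g,r)$ has shape $g$ and rate $r$, and $\sinc x=\sin(x)/x$.

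\section{Setting}
\label{sec:setting}

\subsection{Background on CRMs and their clocks}

Let $(W_i)$ be a Poisson process on $(0,\infty)$ with mean measure $\nu\neq0$. These are the weights of a homogeneous CRM when $\int\min(1,w)\nu(\dd w)<\infty$. The total mass $X=\sum_iW_i$ then satisfies $\bbE e^{-zX}=e^{-\psi(z)}$, where
\begin{equation}
\psi(z)=\int_0^\infty(1-e^{-zw})\,\nu(\dd w),\qquad \operatorname{Re}z\geq0.
\label{eq:psi}
\end{equation}
In Section~\ref{sec:mass} we also allow infinite variation, where only $\int\min(1,w^2)\nu(\dd w)$ is finite. In that case $X$ denotes the compensated sum, and $zw\1{w\leq1}$ is subtracted from the integrand in \eqref{eq:psi}. We write $\nu^{(u)}(\dd w)=e^{-uw}\nu(\dd w)$ for the tilted measure.

Give each atom an independent clock that rings at the times of a Poisson process of rate $W_i$. For $k=1,2$, the pairs $(T,W)$ formed by the time of the $k$th ring and the weight make up a Poisson process with intensity
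\begin{equation}
u^{k-1}w^ke^{-uw}\,\dd u\,\nu(\dd w).
\label{eq:clocks}
\end{equation}
Sorting by the first ring gives the size-biased order of \citet{Perman1992}. In the CRM case, the mean number of first rings by time $u$ is $\psi(u)$. The mean number of second rings is
\begin{equation}
\Lambda(u)=\psi(u)-u\psi'(u)=\int_0^\infty q(uw)\,\nu(\dd w),\qquad q(x)=1-(1+x)e^{-x}.
\label{eq:Lambda}
\end{equation}
Under rapid variation, almost all atoms that have rung have done so only once, and they contribute mostly a deterministic amount to $X$. Sorting by the second ring skips them.

\subsection{Model of computation}
\label{sec:model}

We use the real-number model of \citet{Devroye1986a}. Arithmetic, comparisons, integer parts, elementary functions, memory accesses and uniform random variables each cost one unit. In this model one can draw a gamma variable, or a variable with a given log-concave density and known mode, in bounded expected time. An alias table for a law on $n$ points is built in time $O(n)$ and sampled in time $O(1)$ \citep[Sections IX.3, VII.2 and III.4]{Devroye1986a}.

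The L\'evy measure is accessed through the following operations, each of unit cost.
\begin{itemize}
\item[(L)] Evaluate $\psi$, $\psi'$ or $\psi''$ at a complex number with positive real part.
\item[(S1)] Invert $\psi$ on $(0,\infty)$. For a given $u>0$, draw from the law proportional to $we^{-uw}\nu(\dd w)$.
\item[(S2)] Invert $\Lambda$ on $(0,\infty)$. For a given $u>0$, draw from the law proportional to $w^2e^{-uw}\nu(\dd w)$.
\end{itemize}
An inverse is $+\infty$ beyond the range of the function. By \eqref{eq:clocks}, applying the inverse in (S$k$) to a unit-rate Poisson process lists the pairs $(T,W)$ in increasing order of $T$, at cost $O(1)$ per pair. The list for $k=1$, started at time $u$ and shifted back by $u$, is the size-biased list for $\nu^{(u)}$.

\paragraph{Example: the mGG CRM.} For $0\leq\tau<\alpha\leq1$, $\beta\geq0$ and $c,\eta>0$, the L\'evy density of \citet{Kilian2025} is
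\begin{equation}
\rho(w)=\frac{\eta}{\alpha-\tau}\int_\tau^\alpha\frac{sc^s}{\Gamma(1-s)}\,w^{-1-s}e^{-\beta w/c}\,\dd s.
\label{eq:mgg}
\end{equation}
Here $\psi(z)=\eta\{h(\beta+cz)-h(\beta)\}$, with $h(z)=(z^\alpha-z^\tau)/\{(\alpha-\tau)\log z\}$ extended by continuity, so (L) is elementary. For the draw in (S$k$), first take $s$ with density proportional to $s(1-s)^{k-1}(\beta+cu)^s$ on $(\tau,\alpha)$. This density is log-concave, with elementary mode and normalizing constant. Then take $W\sim\Gam(k-s,u+\beta/c)$. The only non-elementary operations are the inversions of the elementary increasing functions $\psi$ and $\Lambda$.

\section{Exact Simulation of the Total Mass}
\label{sec:mass}

\subsection{Sampling from a smooth law}

Both algorithms reduce their problem to the following one.

\begin{lemma}
\label{lem:fourier}
Let $K\geq1$. Let $Y$ be a real random variable with characteristic function $\varphi$, such that
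\begin{equation}
\bbE e^{2|Y|}\leq30,\qquad |\varphi(\xi)|\leq(1+\xi^2/K^2)^{-2}\quad(\xi\in\bbR).
\label{eq:smooth}
\end{equation}
Given $K$ and unit-cost evaluations of $\varphi$, one can draw $Y$ exactly in expected time $O(K^2)$.
\end{lemma}

The total mass can fail both conditions, however it is rescaled. It may have no moments, and its characteristic function may decay arbitrarily slowly.

\subsection{One smooth jump}

Suppose that $\nu=\nu_0+\nu_1$, where $\nu_0$ has a nonincreasing density $\rho_0$ and $\nu_1$ is any L\'evy measure. The main case is $\nu_1=0$. Write $\psi_0$ and $\Lambda_0$ for the functions \eqref{eq:psi} and \eqref{eq:Lambda} of $\nu_0$.

Let $R_u$ be $X$ minus the weights of the atoms that have rung twice by time $u$. Its L\'evy measure is $(1+uw)e^{-uw}\nu(\dd w)$, and its Laplace exponent is
\begin{equation}
\Psi_u(z)=\psi(u+z)-\psi(u)-u\{\psi'(u+z)-\psi'(u)\}.
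\label{eq:Psi}
\end{equation}
Thus $R_u$ has exponential moments, and its characteristic function is available from (L). It remains to gain smoothness. Let $b$ be the density of $B=1+(U_1+U_2+U_3+U_4)/4$, where the $U_i$ are independent and uniform on $(0,1)$. It is a cubic spline supported on $[1,2]$, with maximum $8/3$. Algorithm~\ref{alg:mass} waits for a jump that can be regarded as a multiple of $B$, and then redraws that jump together with all the later ones.

\begin{algorithm}[t]
\caption{Total mass}
\label{alg:mass}
\textbf{Step 1:} list the pairs $(T,W)$ of $\nu_0$ and $\nu_1$ together, in the order of their second rings. For each pair that comes from $\nu_0$, put
\[
a=2^{\lfloor\log_2W\rfloor},\qquad r_T(w)=e^{-Tw}\rho_0(w),\qquad v=-\psi_0''(T+1/a),
\]
and \emph{mark} the pair with probability
\begin{equation}
\frac38\,b(W/a)\,\frac{a^2\,r_T(2a)}{W^2\,r_T(W)}.
\label{eq:mark}
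\end{equation}
Stop at the first marked pair with $T^2(a^2+v)\geq10^{-4}$. Let $H$ be the sum of the weights listed before it. If the list runs out first, return the sum of all the weights.

\textbf{Step 2:} keep $T$, $a$ and $v$ from the last pair, and discard its weight. Put
\[
m=\psi'(T)-T\psi''(T),\qquad \sigma=a+\frac{8\sqrt{1+\Lambda(T)}}{T},\qquad K^2=1+\frac{3072\,\sigma^2}{a^2+v}.
\]
Use Lemma~\ref{lem:fourier} to draw $Y$ with characteristic function
\[
\varphi(\xi)=\sinc^4\Big(\frac{a\xi}{8\sigma}\Big)\exp\{-\Psi_T(-i\xi/\sigma)-i\xi m/\sigma\}.
\]
\textbf{Step 3:} return $H+3a/2+m+\sigma Y$.
\end{algorithm}

\begin{theorem}
\label{thm:mass}
Let $\nu=\nu_0+\nu_1$ be as above, with $\int\min(1,w^2)\nu(\dd w)<\infty$. Assume \textup{(L)} and \textup{(S2)} for $\nu_0$ and $\nu_1$, and unit-cost evaluations of $\rho_0$. If $\nu_0$ is infinite or $\nu$ is finite, then Algorithm~\ref{alg:mass} stops almost surely and its output has exactly the law of $X$. Its expected running time is at most
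\begin{equation}
C\Big(1+\int_0^\infty e^{-\Lambda_0(u)/100}\,\dd\Lambda(u)\Big).
\label{eq:cost}
\end{equation}
In particular, the expected running time is
\begin{itemize}
\item[\textup{(i)}] bounded by an absolute constant, if $\nu$ has a nonincreasing density and we take $\nu_0=\nu$;
\item[\textup{(ii)}] $O(1/\kappa)$, if $\Lambda_0\geq\kappa\Lambda$ for some $\kappa\in(0,1]$;
\item[\textup{(iii)}] finite for every $\nu_1$, if $w\rho_0(w)\to\infty$ as $w\to0$.
\end{itemize}
\end{theorem}

Suppose that $\rho_0$ is a mixture of nonincreasing densities $\rho_s$, and that (S2) returns the component $s$ along with $W$. The theorem then remains true with $\rho_s$ in place of $\rho_0$ in \eqref{eq:mark}. For the mGG CRM, the integral \eqref{eq:mgg} therefore never has to be computed.

\begin{corollary}
\label{cor:sd}
Consider an infinitely divisible law on $\bbR$ with given shift and Gaussian variance, whose L\'evy density is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Assume \textup{(L)}, \textup{(S2)} and evaluations of the density, for the positive jumps and for the negative jumps. Then the law can be drawn exactly in expected time bounded by an absolute constant. The monotonicity condition holds for every self-decomposable law.
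\end{corollary}

This class contains the generalized gamma convolutions, the Vervaat laws, and the tempered or truncated stable laws of every index in $(0,2)$. The bound is the same for increments of the associated L\'evy processes over time steps of any length.

\subsection{An obstruction}

Theorem~\ref{thm:mass} cannot be extended to all L\'evy measures, even at infinite expected cost.

\begin{proposition}
\label{prop:impossible}
Let $\nu=\sum_{k\geq1}\delta_{1/(k!)^2}$. No algorithm that stops almost surely in the model of Section~\ref{sec:model}, using \textup{(L)}, \textup{(S1)} and \textup{(S2)}, has an output with the law of $X$.
\end{proposition}

\section{Exact Simulation of Sparse Networks}
\label{sec:graphs}

\subsection{Graph model}

Now let $\int\min(1,w)\nu(\dd w)<\infty$. Given the weights, let $Z_{ij}$, $i\leq j$, be independent Bernoulli variables with means
\[
P_{ij}=1-e^{-2W_iW_j}\quad(i<j),\qquad P_{ii}=1-e^{-W_i^2}.
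\]
The Caron--Fox graph $\mathcal G(\nu)$ has an edge $\{i,j\}$ when $Z_{ij}=1$. Its nodes are the atoms that lie on an edge, and we regard their weights as part of the graph. The graph of size $t$ in \citet{Kilian2025} is obtained with $\nu(\dd w)=t\rho(w)\dd w$ and independent uniform labels in $[0,t]$. The expected number of edges is
\[
\overline E=\frac12\iint(1-e^{-2ww'})\,\nu(\dd w)\nu(\dd w')+\int(1-e^{-w^2})\,\nu(\dd w).
\]
The law of the graph involves the total mass in an essential way. For example, the graph is empty with probability $\bbE e^{-X^2}$. Nevertheless, the obstruction in Proposition~\ref{prop:impossible} does not apply to it.

\begin{theorem}
\label{thm:graph}
Let $\nu$ be any measure with $\int\min(1,w)\nu(\dd w)<\infty$, and assume \textup{(L)} and \textup{(S1)}. Algorithm~\ref{alg:graph} stops almost surely, and its output has exactly the law of $\mathcal G(\nu)$. Its expected running time is at most $C(1+\overline E)$, where $C$ is an absolute constant.
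\end{theorem}

Listing the edges already takes expected time $\overline E$, so the bound is optimal up to the constant. The algorithm has two stages, both of which use
\[
\lambda=8+\psi(1).
\]
We will see that $\lambda^2=O(1+\overline E)$.

\subsection{Exploring from a set of seeds}
\label{sec:explore}

Let $(T_j,W_j)_{j\geq1}$ be the size-biased list, with $T_j=\infty$ once it is exhausted. The atoms with $T_j\leq\lambda$ are the \emph{seeds}. Put
\begin{equation}
u_i=\lambda+2\sum_{j\leq i}W_j,\qquad n=\min\{i\geq0:T_{i+1}>u_i\},\qquad p(j)=\min\{i\geq0:T_j\leq u_i\}.
\label{eq:explore}
\end{equation}
The atoms that first ring in $(u_{i-1},u_i]$ are interpreted as the new neighbors of atom $i$. Accordingly, for $1\leq i\leq j\leq n$, set
\begin{equation}
Z_{ij}=\begin{cases}\1{i=p(j)}&\text{if }i\leq p(j),\\ Z'_{ij}&\text{if }i>p(j),\end{cases}
\label{eq:Z}
\end{equation}
where, given the list, the $Z'_{ij}$ are independent Bernoulli variables with means $P_{ij}$.

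\begin{proposition}
\label{prop:explore}
Almost surely $n<\infty$. Take the disjoint union of the graph \eqref{eq:Z} and a conditionally independent copy of $\mathcal G(\nu^{(u_n)})$, and drop isolated atoms. The result has the law of $\mathcal G(\nu)$. The graph \eqref{eq:Z} can be generated in expected time $O(1+\overline E)$.
\end{proposition}

\subsection{The remaining components}

It remains to draw $\mathcal G(\nu^{(u)})$ for a given $u\geq\lambda$. Further exploration would not finish, because infinitely many of the remaining atoms may be isolated. What the first stage has gained is that their total mass has variance at most $1/e$.

Add to the atoms of $\nu^{(u)}$ an independent \emph{dummy} atom of weight $W_0\sim\Gam(\lambda^2,\lambda)$, and let $S$ be the total weight. We use the multigraph construction of \citet{Caron2017}. Given the weights, draw $D\sim\mathrm{Poisson}(S^2)$, pick $2D$ atoms independently in proportion to their weights, and join the picks in consecutive pairs. The numbers of ordered pairs $(i,j)$ are then independent Poisson variables with means $W_iW_j$. Deleting the dummy and merging parallel edges therefore gives $\mathcal G(\nu^{(u)})$.

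Algorithm~\ref{alg:graph} reverses this order. It guesses $D$, makes the picks without knowing $S$, draws $S$ last, and corrects by rejection. It uses the quantities
\[
\mu=\bbE S=\lambda+\psi'(u),\qquad
M_\delta=\bbE e^{\delta(S-\mu)}=(1-\delta/\lambda)^{-\lambda^2}e^{\psi(u)-\psi(u-\delta)-\delta\mu}.
\]
It also uses the probability mass function $\pi$ of $\lfloor(\mu+L)^2\rfloor$, where $L$ has density $e^{-|x|}/2$. This function is elementary.

\begin{algorithm}[t]
\caption{Caron--Fox graph}
\label{alg:graph}
\textbf{Step 1:} generate the graph \eqref{eq:Z} and put $u=u_n$.

\textbf{Step 2:} draw $D$ from $\pi$. Put $\delta=1$ if $\sqrt D\geq\mu$, and $\delta=-1$ otherwise.

\textbf{Step 3:} consider fresh atoms with mean measure $\nu^{(u-\delta)}$, and a dummy of weight $W_0\sim\Gam(\lambda^2,\lambda-\delta)$. Run their clocks over successive periods of length $\lambda$, generating each atom when it first rings. Stop after the first period $J\geq1$ by whose end there have been at least $2D$ rings. Shuffle the rings uniformly, and take the owners of the first $2D$ as the picks.

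\textbf{Step 4:} let $k$ be the number of rings of the dummy, and discard $W_0$. Use Lemma~\ref{lem:fourier} to draw the sum $W_0'+R$ of two independent variables, where $W_0'\sim\Gam(\lambda^2+k,\lambda-\delta+J\lambda)$ and $R$ is a total mass for $\nu^{(u-\delta+J\lambda)}$. Let $S$ be this sum plus the weights of the other atoms that have rung.

\textbf{Step 5:} accept with probability
\begin{equation}
A(D,S)=\frac{e^{-S^2}S^{2D}}{D!}\,\frac{M_\delta\,e^{-\delta(S-\mu)}}{40\,\pi(D)},
\label{eq:accept}
\end{equation}
and otherwise return to Step 2. On acceptance, join the picks in consecutive pairs, delete the dummy and merge parallel edges. Add the graph of Step 1 and drop isolated atoms.
\end{algorithm}

In Step 4 the variables $W_0'$ and $R$ are never drawn separately. This is why no regularity of $\nu$ is needed.

\subsection{Application to the mGG model}

\begin{corollary}
\label{cor:mgg}
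Consider the mGG family \eqref{eq:mgg}, and count the inversions of $\psi$ and $\Lambda$ as unit-cost operations. The following can be drawn exactly, with constants that are uniform in all five parameters:
\begin{itemize}
\item[\textup{(i)}] the total mass, in expected time $O(1)$;
\item[\textup{(ii)}] the first $n$ size-biased weights of the normalized CRM, in expected time $O(n)$;
\item[\textup{(iii)}] the graph of any size $t$, jointly with the total weight $w_*$ of the isolated atoms, in expected time $O(1+\overline E)$.
\end{itemize}
\end{corollary}

This includes rapid variation ($\alpha=1$) and the untilted case ($\beta=0$). In Step 2 of the posterior sampler of \citet{Kilian2025}, the proposal for $w_*$ is an mGG total mass whose parameters change at every iteration. By (i), this proposal can be drawn exactly at a cost that does not depend on the state of the chain.

\section{Discussion}
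\label{sec:discussion}

A tractable Laplace exponent and a size-biased representation are usually seen as tools for approximating a CRM. Theorem~\ref{thm:graph} shows that they suffice for exact simulation of its graph, at the cost of writing the graph down. The theorem also covers the Poisson version of the edge-exchangeable simple graph with edge intensity $G\otimes G$ \citep{Janson2018}, since its state at time $s$ is a Caron--Fox graph with weights $\sqrt sW_i$.

The results are theoretical, and we report no implementation. They concern the real-number model and do not address rounding. We have not optimized the constants. Algorithm~\ref{alg:graph} makes $40$ trials on average, and its Fourier step adds an expected cost that does not grow with the graph. The worst-case constant that our proof gives for Algorithm~\ref{alg:mass} is very large. For a fixed law with good Fourier bounds, Devroye's method should be used directly.

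Two questions remain open. One is to characterize the L\'evy measures, between Theorem~\ref{thm:mass} and Proposition~\ref{prop:impossible}, whose total mass can be drawn in finite expected time. The other is to extend Theorem~\ref{thm:graph} to the vector-valued weights of \citet{Todeschini2020}.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
{\LARGE\textbf{Supplementary material}}
\end{center}

Section~\ref{sup:proofs} proves the results of Sections~\ref{sec:mass} and~\ref{sec:graphs}. Section~\ref{sup:ineq} collects the elementary inequalities that we use. For the marking theorem, the Mecke formula and the strong Markov property of Poisson processes, see \citet{Last2017}.

\section{Proofs}
\label{sup:proofs}

\subsection{Proofs of Section~\ref{sec:mass}}

\subsubsection{Proof of Lemma~\ref{lem:fourier}}

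\paragraph{An envelope.} By Fourier inversion, $Y$ has a density $f$ with
\[
|f'|\leq\frac1{2\pi}\int|\xi|\,(1+\xi^2/K^2)^{-2}\,\dd\xi=\frac{K^2}{2\pi}.
\]
On the side of $x$ away from the origin, the graph of $f$ therefore lies above a triangle of area $\pi f(x)^2/K^2$. This area is at most $\bbP(|Y|\geq|x|)\leq30e^{-2|x|}$. Hence
\[
f(x)\leq \bar f(x):=4Ke^{-|x|},\qquad \int\bar f=8K.
\]

\paragraph{Approximations of $f$.} For an integer $n\geq\max(1,|x|)$, put $k_n=\lceil Kne^{n/3}\rceil$ and
\[
f_n(x)=\frac1{2n}\sum_{|k|\leq k_n}\varphi(\pi k/n)\,e^{-i\pi kx/n}.
\]
By the Poisson summation formula, the same sum over all $k\in\mathbb Z$ equals $\sum_{j\in\mathbb Z}f(x+2nj)$. The terms with $j\neq0$ add up to at most $8Ke^{-n}/(1-e^{-2})$. The terms with $|k|>k_n$ contribute at most
\[
\frac1n\sum_{k>k_n}\Big(\frac{Kn}{\pi k}\Big)^4\leq\frac{Ke^{-n}}{3\pi^4}.
\]
Thus $|f_n(x)-f(x)|\leq10Ke^{-n}$. Computing $f_n(x)$ costs $O(Kne^{n/3})$.

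\paragraph{Rejection.} Draw $x$ with density $e^{-|x|}/2$, and $y$ uniform on $(0,\bar f(x))$. Accept $x$ if $y<f(x)$. To decide this, compute $f_n(x)$ for $n=n_0,n_0+1,\dots$, where $n_0=\max(1,\lceil|x|\rceil)$, until $|y-f_n(x)|>10Ke^{-n}$. Given $x$, stage $n$ is inconclusive with probability at most $5e^{|x|-n}$. The conditional expected cost of the decision is therefore at most
\[
CK\sum_{n\geq n_0}ne^{n/3}e^{|x|-n}\leq CK(1+|x|)e^{|x|/3}.
\]
Its mean over $x$ is $O(K)$. The expected number of proposals is $8K$, and Wald's identity gives the result. \qed

\subsubsection{Proof of Theorem~\ref{thm:mass}}

Put $\varepsilon=1/100$. Call a pair \emph{usable} if it is marked and $T^2(a^2+v)\geq\varepsilon^2$. Let $T_*$ be the time of the first usable pair, with $T_*=\infty$ if there is none.

\paragraph{Marked pairs.} Since $a\leq W<2a$, $b\leq8/3$ and $r_T$ is nonincreasing, \eqref{eq:mark} is a probability. The pairs from $\nu_0$ have intensity $uw^2r_u(w)\,\dd u\,\dd w$. In the coordinates $(u,a,y)$, with $w=ay$ and $a\in2^{\mathbb Z}$, the marked pairs therefore have intensity
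\begin{equation}
\tfrac38\,u\,a^3r_u(2a)\,\dd u\times b(y)\,\dd y.
\label{eq:marked}
\end{equation}
This expression is linear in $\rho_0$, so marking by mixture components gives the same intensity. We have $\int_{2a}^{4a}w^2r_u(w)\,\dd w\leq\frac{56}3a^3r_u(2a)$. Summing over $a$, the mean number of marked pairs by time $u$ is at least $\frac9{448}\Lambda_0(u)\geq\Lambda_0(u)/50$.

\paragraph{A usable pair comes early.} Let $V(w)=\int_0^wx^2\rho_0(x)\,\dd x$. Suppose that a pair from $\nu_0$ has $T^2(a^2+v)<\varepsilon^2$. Then $Ta<\varepsilon$, so $TW<2\varepsilon$ and $T+1/a\leq2/a$. It follows that
\[
v=\int_0^\infty x^2e^{-(T+1/a)x}\rho_0(x)\,\dd x\geq e^{-4}V(W),
\]
and hence $T^2<e^4\varepsilon^2/V(W)$. The mean number of such pairs by time $u$ is therefore at most
\[
\frac12\int_0^\infty\min\Big\{u^2,\frac{4\varepsilon^2}{w^2},\frac{e^4\varepsilon^2}{V(w)}\Big\}\,\dd V(w).
\]
For $w>1/u$, bound the minimum by its second entry. For $w\leq1/u$, bound it by the geometric mean of the other two. With \eqref{eq:q}, the integral is at most
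\[
2\varepsilon^2\,\nu_0\big((1/u,\infty)\big)+e^2\varepsilon\,u\sqrt{V(1/u)}\leq8\varepsilon^2\Lambda_0(u)+15\varepsilon\sqrt{\Lambda_0(u)}.
\]
Writing $x=\Lambda_0(u)$, the mean number of usable pairs by time $u$ is thus at least $0.0192x-0.15\sqrt x\geq x/100-1$. The usable pairs form a Poisson process, so
\begin{equation}
\bbP(T_*>u)\leq e^{1-\Lambda_0(u)/100}.
\label{eq:Tstar}
\end{equation}
If $\nu_0$ is infinite, then $\Lambda_0(\infty)=\infty$ and $T_*<\infty$ almost surely. If $\nu$ is finite, the list is finite, and on $\{T_*=\infty\}$ the algorithm returns $X$ itself.

\paragraph{The conditional law of $X$.} For fixed $u$, the variable $X-R_u$ is independent of $R_u$ and is compound Poisson with L\'evy measure $q(uw)\nu(\dd w)$. So $R_u$ has Laplace exponent $\psi(z)-\int(1-e^{-zw})q(uw)\nu(\dd w)$. Substituting the integral formula for $\psi$ shows that this equals \eqref{eq:Psi}, with or without compensation. In particular, $\bbE R_u=\psi'(u)-u\psi''(u)$.

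Whether a marked pair is usable depends only on $(T,a)$. Condition on $T_*=T<\infty$, on $a$, and on the earlier pairs. By the product form \eqref{eq:marked} and the strong Markov property, $X$ has the conditional law of $H+aB+R_T$, with $B$ and $R_T$ independent. The function $\varphi$ in Step 2 is the characteristic function of
\[
Y=\frac{a(B-3/2)+R_T-m}{\sigma}.
\]
The output is therefore exact, provided that $Y$ satisfies \eqref{eq:smooth}.

\paragraph{Exponential moment.} We have $x^2(1+x)e^{-x/2}\leq13\min(1,x^2)\leq52\,q(x)$, because $16e^{-2}+216e^{-3}<13$. Also $e^y-1-y\leq y^2e^{|y|}/2$. Hence, for real $z$ with $|z|\leq T/2$,
\[
\log\bbE e^{z(R_T-m)}\leq\frac{z^2}2\int w^2(1+Tw)e^{-Tw/2}\,\nu(\dd w)\leq\frac{26z^2\Lambda(T)}{T^2}.
\]
For $z=\pm2/\sigma$ we have $|z|\leq T/4$, and the right side is at most $13/8$. Since $2a|B-3/2|/\sigma\leq1$, we obtain $\bbE e^{2|Y|}\leq2e^{21/8}<30$.

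\paragraph{Fourier decay.} The function $g(w)=(1+Tw)e^{-Tw}\rho_0(w)$ is nonincreasing and tends to zero. It is thus almost everywhere a mixture of indicators of intervals $(0,l)$. By \eqref{eq:sinc},
\[
\int_0^l(1-\cos\xi w)\,\dd w=l(1-\sinc\xi l)\geq\frac18\int_0^l\min(1,\xi^2w^2)\,\dd w.
\]
Moreover,
\[
\min(1,\xi^2w^2)\geq\min(\xi^2,a^{-2})\min(a^2,w^2)\geq\min(\xi^2,a^{-2})\,w^2e^{-w/a}.
\]
The L\'evy measure of $R_T$ dominates $g(w)\,\dd w$, and $\int w^2e^{-w/a}g(w)\,\dd w\geq v$. Therefore
\[
|\bbE e^{i\xi R_T}|\leq\exp\Big\{-\frac v8\min(\xi^2,a^{-2})\Big\}\leq\Big(1+\frac v{16}\min(\xi^2,a^{-2})\Big)^{-2}.
\]
By \eqref{eq:sinc} again, $|\bbE e^{i\xi aB}|\leq(1+a^2\xi^2/192)^{-2}$. Treating $|\xi|\leq1/a$ and $|\xi|>1/a$ separately gives
\[
\Big(1+\frac{a^2\xi^2}{192}\Big)\Big(1+\frac v{16}\min(\xi^2,a^{-2})\Big)\geq1+\frac{(a^2+v)\xi^2}{3072}.
\]
Replacing $\xi$ by $\xi/\sigma$ proves the second part of \eqref{eq:smooth}.

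\paragraph{Cost.} We have $\sigma^2\leq2a^2+128\{1+\Lambda(T)\}/T^2$, and $a^2+v\geq\max(a^2,\varepsilon^2/T^2)$ because the pair is usable. So $K^2\leq C\{1+\Lambda(T)\}$. By Lemma~\ref{lem:fourier}, Step 2 has expected cost at most $C\{1+\bbE\Lambda(T_*)\}$. By the Mecke formula, the expected number of pairs up to time $T_*$ is
\[
\int_0^\infty\bbP(T_*\geq u)\,\dd\Lambda(u)=\bbE\Lambda(T_*).
\]
Now \eqref{eq:Tstar} gives \eqref{eq:cost}.

If $\Lambda_0\geq\kappa\Lambda$, the integral in \eqref{eq:cost} is at most $100/\kappa$. This proves (i) and (ii). In case (iii), the bound $\Lambda_0(u)\geq\nu_0((1/u,\infty))/4$ gives $\Lambda_0(u)/\log u\to\infty$. Also $\Lambda'(u)=u|\psi''(u)|\leq u|\psi''(1)|$ for $u\geq1$. So the integral is finite. \qed

\subsubsection{Proof of Corollary~\ref{cor:sd}}

By the L\'evy--It\^o decomposition, the variable is a constant plus a Gaussian variable plus $X_+-X_-$. These terms are independent, and Theorem~\ref{thm:mass}(i) applies to $X_+$ and $X_-$. A self-decomposable law has L\'evy density $k(w)/|w|$, where $k$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$ \citep[Corollary 15.11]{Sato1999}. This density has the required monotonicity. \qed

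\subsubsection{Proof of Proposition~\ref{prop:impossible}}

Here $X=\sum_kn_k/(k!)^2$, with independent $n_k\sim\mathrm{Poisson}(1)$. An infinitely divisible law with infinite L\'evy measure has no atoms \citep[Theorem 27.4]{Sato1999}. Almost surely, $n_k\leq k$ for all $k$ beyond some $k_0$. Fix $k_0$ and $n_1,\dots,n_{k_0}$. For each $l\geq k_0$, the possible values of $X$ are then covered by $(l+1)!$ intervals of length $\sum_{k>l}k/(k!)^2$. Their total length tends to zero. So the law of $X$ is continuous and singular.

Now consider any algorithm that stops almost surely. Its \emph{path} records the instructions executed, the outcomes of comparisons, the values of integer parts, and the atoms drawn in (S1) and (S2). There are countably many finite paths. Every other operation is real-analytic on an open domain, once boundary cases such as $\sqrt0$ are treated by a comparison. This includes (L), and also the inverses of $\psi$ and $\Lambda$, since these functions are analytic with positive derivative.

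On a fixed path, the output is therefore $F(U_1,\dots,U_l)$, where the $U_i$ are the uniform variables used and $F$ is real-analytic on an open set. The law of $(U_1,\dots,U_l)$, restricted to the event that this path occurs, is dominated by Lebesgue measure. On each connected component of its domain, $F$ is either constant or has nonzero gradient almost everywhere. The image measure is an atom in the first case and is absolutely continuous in the second. Summing over components and paths, the law of the output has no continuous singular part. \qed

\subsection{Proofs of Section~\ref{sec:graphs}}

\subsubsection{Secondary lemmas}

\begin{lemma}
\label{lem:budget}
We have $\lambda^2\leq C(1+\overline E)$ and $\psi(\lambda)\leq\lambda^2$. For $x\geq1+\psi(1)$, we have $\psi'(x)\leq\psi(1)$ and $|\psi''(x)|\leq1/e$.
\end{lemma}

\begin{proof}
Since $1-e^{-2ww'}\geq(1-e^{-2})\min(1,w)\min(1,w')$, we have $\overline E\geq\frac12(1-e^{-2})\psi(1)^2$. Concavity gives $\psi(\lambda)\leq\lambda\psi(1)$ and $\psi'(x)\leq\psi(1)$. Finally, $w\leq e^w(1-e^{-w})$ gives
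\[
w^2e^{-xw}\leq we^{-(x-1)w}(1-e^{-w})\leq\frac{1-e^{-w}}{e(x-1)}.
\]
Integrate this against $\nu$.
\end{proof}

The next lemma is in the spirit of \citet{Miller2011} and \citet{DAngelo2026}. We prove the version that we need, in which the weights are arbitrary and unsorted.

\begin{lemma}
\label{lem:finite}
Given weights $W_1,\dots,W_n$, the graph with independent edges of probabilities $P_{ij}$ can be drawn in expected time $O(1+n+Q)$, where $Q=\sum_{i\leq j}P_{ij}$.
\end{lemma}

\begin{proof}
Draw the loops directly. Call an atom heavy if its weight is at least $1$, and light otherwise. If there are $h$ heavy atoms, then $h^2\leq n+CQ$. In time $O(h^2)$, draw the edges between heavy atoms, sort these atoms by decreasing weight, and build an alias table for each final segment of the sorted list.

For each light atom $j$, go down the sorted list and toss a coin for each heavy $i$ while $W_iW_j\geq1$. These pairs have $P_{ij}\geq1-e^{-2}$. If the remaining segment has total weight $s$, draw $\mathrm{Poisson}(2W_js)$ neighbors of $j$ from its alias table.

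For the edges between light atoms, of total weight $s'$, draw $\mathrm{Poisson}(s'^2)$ ordered pairs from an alias table and discard the diagonal ones. There are at most $n$ of those on average.

A pair $i\neq j$ handled by Poisson draws has $W_iW_j<1$. It is drawn a Poisson number of times with mean $2W_iW_j\leq3P_{ij}$, independently of the other pairs. So the law is correct, and the expected number of draws is $O(n+Q)$. Duplicates are removed by radix sort in linear time.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:explore}}

We have $u_i\leq\lambda+2X<\infty$, and only finitely many $T_j$ lie below any given level. So $n<\infty$.

Condition on the collection of all the weights. The first rings are then independent exponential variables, with the weights as rates. We construct the edges in steps $i=1,\dots,n$. At step $i$, the $i$th atom has rung by time $u_{i-1}$, so it and $u_i$ are determined by the history up to that time. For each atom $j$ that has not rung by $u_{i-1}$, put $Z_{ij}=\1{T_j\leq u_i}$. By lack of memory, given the history, these indicators are independent with means $P_{ij}$. No pair is decided twice. After step $n$, decide all the other pairs and the loops by independent coins with the correct means.

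Fix a finite set of pairs of atoms. Multiply their indicators, replacing each undecided indicator by its mean. This product is a bounded martingale in the step number. So the probability that all these pairs are edges is the product of their means, and we have constructed $\mathcal G(\nu)$.

For $i<j\leq n$, the pair $\{i,j\}$ is decided at step $i$ exactly when $i\leq p(j)$. The graph on the first $n$ atoms is thus \eqref{eq:Z}. For $i\leq n<j$ we have $T_j>u_n\geq u_i$, so $Z_{ij}=0$. Pairs of later atoms are decided by fresh coins.

Now remove the conditioning. The time $u_n$ is the least $u\geq\lambda$ with $u=\lambda+2\sum_{T_j\leq u}W_j$, so it is a stopping time for the size-biased list. By the strong Markov property and \eqref{eq:clocks}, given the list up to $u_n$, the later weights form a Poisson process with mean measure $\nu^{(u_n)}$. This proves the decomposition.

Each atom $j\leq n$ that is not a seed has its own edge $\{p(j),j\}$. Hence $\bbE n\leq\psi(\lambda)+\overline E$. The indices $p(j)$ are found by merging two increasing lists. We draw all the $Z'_{ij}$ by Lemma~\ref{lem:finite}, and $\bbE\sum_{i\leq j\leq n}P_{ij}\leq\overline E$. Lemma~\ref{lem:budget} completes the cost bound. \qed

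\subsubsection{Proof of Theorem~\ref{thm:graph}}

By Proposition~\ref{prop:explore} and Lemma~\ref{lem:budget}, it suffices to fix $u\geq\lambda$ and show that Steps 2--5 draw $\mathcal G(\nu^{(u)})$ in expected time $O(\lambda^2)$.

Let $\bbP$ be the joint law of the atoms of $\nu^{(u)}$ and the dummy. Let $\bbP_\delta$ have density $e^{\delta(S-\mu)}/M_\delta$ with respect to $\bbP$. Under $\bbP_\delta$, the atoms have mean measure $\nu^{(u-\delta)}$, and the dummy is an independent $\Gam(\lambda^2,\lambda-\delta)$ variable, as in Step 3. By Lemma~\ref{lem:budget}, $\lambda\leq\mu\leq2\lambda$, and for $|z|\leq1$,
\[
\frac{\dd^2}{\dd z^2}\log\bbE e^{z(S-\mu)}=\frac{\lambda^2}{(\lambda-z)^2}+|\psi''(u-z)|\leq\frac{64}{49}+\frac1e<2.
\]
Hence $M_\delta\leq e$ and $\bbE_\delta S\leq\mu+2$.

\paragraph{The rejection step.} Consider an \emph{ideal} trial. It draws $D$ from $\pi$, all the weights from $\bbP_\delta$, and $2D$ independent picks in proportion to the weights. It accepts with probability \eqref{eq:accept}. We have
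\[
\pi(d)\geq\bbP\big(\sqrt d\leq\mu+L<\sqrt{d+1}\big)\geq\frac{e^{-|\sqrt d-\mu|-1}}{4\sqrt{d+1}}.
\]
Put $x=S-\sqrt D$. By the choice of $\delta$, we have $\delta(S-\mu)=\delta x+|\sqrt D-\mu|$. Using \eqref{eq:poisson},
\[
A(D,S)\leq\frac{4e^2}{40}\,e^{-x^2-\delta x}\leq\frac{e^{9/4}}{10}<1.
\]
Multiplying the law of $(D,\text{weights})$ in a trial by $A(D,S)$ gives
\[
\frac1{40}\,\frac{e^{-S^2}S^{2D}}{D!}\,\bbP(\dd\,\text{weights}).
\]
So a trial is accepted with probability $1/40$. An accepted trial has exactly the law of the multigraph construction, and yields $\mathcal G(\nu^{(u)})$.

\paragraph{Steps 3 and 4 realize the ideal trial.} The acceptance probability and the output depend only on $D$, on $S$, on the picks, and on the weights of the picked atoms other than the dummy. It suffices to check the joint law of these quantities.

Given $D$ and the weights, the rings form a Poisson process of rate $S$. Their owners are independent picks in proportion to the weights, independent of the ring times. Since $J$ depends only on the ring times, Step 3 produces $2D$ independent picks.

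Let the \emph{record} consist of $D$, $J$, the weights of the atoms other than the dummy that have rung, the number of rings of each atom (dummy included) in each period, and the shuffle. The index $J$ is a stopping time for the information recorded period by period. Given the record, the atoms that have not rung therefore form a Poisson process with mean measure $\nu^{(u-\delta+J\lambda)}$. By gamma--Poisson conjugacy, the dummy's weight is independent of them, with law $\Gam(g,r)$, where
\[
g=\lambda^2+k,\qquad r=\lambda-\delta+J\lambda.
\]
So Step 4 draws $S$ from its conditional law given the record, as required.

\paragraph{Lemma~\ref{lem:fourier} applies in Step 4.} Put $\bar u=u-\delta+J\lambda$, $v=g/r^2$ and $\sigma=2\max(1,\sqrt v)$. Let
\[
Y=\frac{W_0'+R-g/r-\psi'(\bar u)}{\sigma}.
\]
The characteristic function of $W_0'+R$ is $(1-i\xi/r)^{-g}\exp\{\psi(\bar u)-\psi(\bar u-i\xi)\}$, which is available from (L). For $z=\pm2/\sigma$ we have $|z|\leq1$ and $z^2v\leq1$. Since $r\geq15$, Lemma~\ref{lem:budget} gives
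\[
\log\bbE e^{\pm2Y}\leq\frac{z^2}2\Big(\frac{g}{(r-1)^2}+\frac1e\Big)\leq1.
\]
Thus $\bbE e^{2|Y|}\leq2e$. Since $g\geq4$, Bernoulli's inequality gives
\[
|\bbE e^{i\xi Y}|\leq\Big(1+\frac{\xi^2}{r^2\sigma^2}\Big)^{-g/2}\leq\Big(1+\frac{v\xi^2}{4\sigma^2}\Big)^{-2}.
\]
So \eqref{eq:smooth} holds with $K^2=16\max(1,1/v)$. As $g\geq\lambda^2$ and $r\leq(J+2)\lambda$, we have $K\leq4(J+2)$.

\paragraph{Cost of a trial.} Given $D$ and the weights, the time of ring number $2D$ is $\Gamma/S$, where $\Gamma\sim\Gam(2D,1)$, with $\Gamma=0$ if $D=0$. Hence
\[
J\leq1+\frac{\Gamma}{\lambda S}\leq1+\frac{\Gamma}{\lambda W_0}.
\]
For $j=1,2$ we have $\bbE D^j=O(\lambda^{2j})$, and $\bbE_\delta W_0^{-j}=O(\lambda^{-j})$ for both values of $\delta$. So $\bbE J^2=O(1)$, and the call to Lemma~\ref{lem:fourier} has expected cost $O(1)$.

In each period of Step 3, we generate the new atoms by (S1), and the further rings of each known atom from exponential waiting times. At most $2D$ rings precede any period that is run, and a period contains $\lambda S$ rings on average. Given $D$ and the weights, the expected cost of Step 3, including the shuffle, is therefore at most
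\[
C(1+2D+\lambda S)\Big(1+\frac{2D}{\lambda S}\Big)\leq C\Big(1+D+\lambda S+\frac{D^2}{\lambda W_0}\Big).
\]
This has mean $O(\lambda^2)$. The remaining work, including the evaluation of \eqref{eq:accept}, is linear in $1+D$ and the number of rings. By Wald's identity, all the trials together have expected cost $O(\lambda^2)$. \qed

\subsubsection{Proof of Corollary~\ref{cor:mgg}}

The density \eqref{eq:mgg} is a mixture of nonincreasing densities, and the family is closed under tilting and under multiplication by $t>0$. The operations of Section~\ref{sec:model} take bounded expected time uniformly over the family. So (i) follows from Theorem~\ref{thm:mass}(i), with marking by mixture components.

For (ii), draw the first $n$ size-biased pairs. The remaining mass is a total mass for $\nu^{(T_n)}$, which we draw by (i).

For (iii), run Algorithm~\ref{alg:graph}, but in Step 4 draw $W_0'$ and $R$ separately, using (i) for $R$. The proof of Theorem~\ref{thm:graph} then also gives the joint law of the graph and $S-W_0'$. The total mass of the CRM is $S-W_0'$ from the accepted trial plus the weights $W_1,\dots,W_n$ of Step 1. Subtracting the weights of the nodes gives $w_*$. \qed

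\section{Useful inequalities}
\label{sup:ineq}

\paragraph{The function $q$.} The function $q$ is increasing, $q(x)/x^2=\int_0^1ye^{-xy}\dd y$ is decreasing, and $q(1)=1-2/e>1/4$. Therefore
\begin{equation}
\min(1,x^2)\leq4q(x),\qquad x\geq0.
\label{eq:q}
\end{equation}

\paragraph{The function $\sinc$.} For all real $x$,
\begin{equation}
\sinc^2x\leq(1+x^2/3)^{-1},\qquad 1-\sinc x\geq\tfrac18\min(1,x^2).
\label{eq:sinc}
\end{equation}
The first inequality says that $\sin^{-2}x\geq x^{-2}+1/3$, which is clear for $|x|\geq\pi$. For $0<|x|<\pi$, use $\sin^{-2}x=\sum_{k\in\mathbb Z}(x-k\pi)^{-2}$ and the convexity bound $(k\pi-x)^{-2}+(k\pi+x)^{-2}\geq2(k\pi)^{-2}$. The second follows because $y\mapsto1-(1+y/3)^{-1/2}$ is increasing and concave, vanishes at $0$, and exceeds $1/8$ at $1$.

\paragraph{Poisson probabilities.} For $s>0$ and integers $d\geq0$,
\begin{equation}
\frac{e^{-s^2}s^{2d}}{d!}\leq\frac{e^{-(s-\sqrt d)^2}}{\sqrt{d+1}}.
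\label{eq:poisson}
\end{equation}
This is an equality for $d=0$. For $d\geq1$, combine $d!\geq\sqrt{2\pi d}\,(d/e)^d$ with $\log(s/\sqrt d)\leq s/\sqrt d-1$.

\end{document}
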